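# Incremental $(k,z)$-Clustering on Graphs in Near-Linear Time via Batch Local Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In $(k,z)$-clustering on a weighted undirected graph, one opens $k$ vertices as centers, and every vertex pays the $z$-th power of its distance to the nearest center. Cruciani, Forster, and Skarlatos [2026] maintain a constant-factor approximation under edge insertions against an oblivious adversary. Their total time is $\tilde O(k\,m^{1+o(1)}+k^{1+1/\lambda}m)$ for any constant $\lambda\ge1$.

We show that, for constant $z$ and integer weights in $[1,W]$, total time $(m+n)\operatorname{polylog}(nW)$ suffices for every $k$. Our algorithm is randomized and maintains a constant-factor approximation with high probability, even if the adversary sees all previous outputs. It replaces its centers and clusters only $O(\log (nW))$ times.

The main ingredient is a local search that converges in logarithmically many steps and inspects the metric only through approximate distances to a few sets. It also gives constant-factor approximations for connected graphs with polynomially bounded integer weights in two other models: in near-linear work and polylogarithmic depth, and in polylogarithmically many semi-streaming passes. To run the search under insertions, we maintain $(1+\epsilon)$-approximate distances to a fixed set deterministically in total time $\tilde O((m+n)/\epsilon^3)$.

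## 1 Introduction

Center-based clustering summarizes a data set by $k$ of its points. The $(k,z)$-clustering objective charges each point the $z$-th power of its distance to the summary, which gives $k$-median for $z=1$ and $k$-means for $z=2$. When the data are the vertices of a network, distances are lengths of shortest paths. They have to be computed, and one new link may shorten most of them.

**Static graphs.** Thorup [Tho05] gave a constant-factor approximation for $k$-median in $\tilde O(m)$ time on a graph with $m$ edges. For general constant $z$, Jiang, Jin, Lou, and Lu [JJLL25] reached time $m^{1+o(1)}$ by local search. Forster, Nazari, Rao, and Skarlatos [FNRS26] then reached $\tilde O(m)$. All three algorithms are randomized.

**Dynamic point sets.** If points come and go in a fixed metric with a distance oracle, a constant factor can be maintained in $\tilde O(k)$ time per update [BCF25], improving on [BCG+24]. A linear dependence on $k$ is unavoidable in that model [BCLP23].

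**Dynamic graphs.** Cruciani, Forster, Goranci, Nazari, and Skarlatos [CFG+24] studied $k$-center under edge updates. The work closest to ours is by Cruciani, Forster, and Skarlatos [CFS26], who treat $(k,z)$-clustering under edge insertions. They maintain $\tilde O(k)$ candidate centers, run a shortest-path data structure from each, and solve a small static instance after every insertion. Their amortized update time is $\tilde O(k\,n^{o(1)}+k^{1+1/\lambda})$, against an oblivious adversary.

This exceeds the static cost per edge by a factor of at least $k$ and by a factor $n^{o(1)}$. The second factor comes from incremental $(1+\epsilon)$-approximate shortest paths [Liu25, CLMW26]. On sparse graphs, the published data structures we know with polylogarithmic update time either have polylogarithmic stretch [FNP23] or accept only insertions at the source [GK25]. This leads to the following question.

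> *Can a constant-factor approximate $(k,z)$-clustering be maintained through an entire sequence of edge insertions in essentially the time needed to compute it once?*

### 1.1 Our Contributions

We show that it can. Throughout, $z\ge 1$ is a constant, $m$ counts initial and inserted edges, and $\tilde O(\cdot)$ hides factors polylogarithmic in $nW$. An *adaptive* adversary chooses each insertion after seeing all earlier outputs. It does not see the internal state or the running time of the algorithm.

**Theorem 1.1.** *There are a constant $C_z$ and a randomized algorithm with the following guarantees. The input is an integer $k\ge1$ and an undirected $n$-vertex graph with integer weights in $[1,W]$, subject to edge insertions by an adaptive adversary. The algorithm explicitly maintains a set $S$ of at most $k$ centers and an assignment $\sigma:V\to S$.*

- *With high probability, $\sum_v \operatorname{dist}(v,\sigma(v))^z\le C_z\cdot\mathrm{OPT}$ after every insertion.*
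- *The total update time is $\tilde O(m+n)$, independently of $k$.*
- *The pair $(S,\sigma)$ is replaced $O(\log(nW))$ times in total.*

The running time is optimal up to polylogarithmic factors. The theorem rests on a local search that is not specific to graphs. An *$\epsilon$-query* to a metric $d$ names a set $T$ and returns, for every point $v$, some number between $d(v,T)$ and $(1+\epsilon)d(v,T)$.

**Theorem 1.2.** *Let $d$ be an $n$-point metric with nonzero distances in $[1,\Delta]$, and let $\epsilon=c_z/\log n$ for a small constant $c_z>0$. For every $k$, a $C_z$-approximate $(k,z)$-clustering can be found with high probability in $O(\log(n\Delta))$ rounds. Each round makes $\operatorname{polylog}(n\Delta)$ simultaneous $\epsilon$-queries to sets of at most $2k$ points. The remaining computation takes $n\operatorname{polylog}(n\Delta)$ work and space, and $\operatorname{polylog}(n\Delta)$ depth.*

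**Corollary 1.3.** *For every $k$, a $C_z$-approximation can be computed with high probability:*

1. *in $\tilde O(m)$ work and polylogarithmic depth, on a connected undirected graph with polynomially bounded positive integer weights;*
2. *in $\tilde O(n)$ space and polylogarithmically many passes over the edges of such a graph;*
3. *in $\tilde O(nk)$ work and polylogarithmic depth, in a metric with polynomial aspect ratio and constant-time access to distances.*

Under insertions, the queries are answered by the following data structure.

**Theorem 1.4.** *Let $G$ be an undirected graph with integer weights in $[1,W]$, subject to edge insertions. Fix a nonempty vertex set $T$ and $\epsilon\in(0,1]$. A deterministic algorithm explicitly maintains numbers $y_v$ with $\operatorname{dist}(v,T)\le y_v\le(1+\epsilon)\operatorname{dist}(v,T)$ for all $v$, and reports their changes, in total time $\tilde O((m+n)/\epsilon^3)$.*

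Our constants are large. The proof gives $C_z=2^{O(z^3)}$, and we have not optimized the powers of the logarithms. Theorem 1.4 maintains distances and makes no claim about reporting paths.

**Comparison with parallel clustering.** Blelloch and Tangwongsan [BT10] parallelize local search for $k$-median with ratio $5+\epsilon$, obtaining polylogarithmic depth when $k$ is polylogarithmic. On graphs, parallel tree embeddings give ratio $O(\log k)$ [FL18]. Bandyapadhyay, Inamdar, Pai, and Pemmaraju [BIPP18] combine shortest-path computations with Lagrangian relaxation to obtain a distributed constant-factor approximation for $k$-median. For Euclidean inputs, massively parallel constant-factor algorithms are known [CKP25, CJJ+26]. The additional feature we need for Theorem 1.1 is that the query sets of a step can be drawn *before* the metric shrinks.

### 1.2 Structure of the Paper

Section 2 explains the ideas, and Section 3 fixes notation. Section 4 analyzes the local search and proves Theorem 1.2 and Corollary 1.3. Sections 5 and 6 prove Theorem 1.4 and can be read independently of Section 4. Section 7 derives Theorem 1.1.

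## 2 Technical Overview

Insertions never make a solution more expensive. A solution of cost $\Lambda$ can therefore be kept until the optimum falls far below $\Lambda$. The difficulty is to notice that moment without tracking $k$ centers separately.

### 2.1 Improving Many Centers at Once

The standard analysis of local search [AGK+04, GT08] finds one swap that saves about $\Lambda/k$. Lattanzi and Sohler [LS19] showed that the incoming center can be sampled as in $k$-means++ [AV07]. We need a step that saves $\Omega(\Lambda)$, keeps at most $k$ centers, and can be evaluated from the distances to a single set.

Call an optimal center *private* if one current center is clearly the closest to it, and no other optimal center relies on that current center in this way. There are two cases.

- **Non-private clusters carry a constant fraction of the cost.** A counting argument then gives many current centers that are cheap to close. We close some of them and open equally many sampled vertices.
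- **Private clusters carry nearly all the cost.** The current partition is then good, and only its centers are misplaced. We replace every center by a random member of its cluster.

The random choices in both steps depend only on the old solution. We make them in advance and monitor the resulting sets while edges arrive. Each success lowers the cost by a constant factor, so there are $O(\log(nW))$ successes. Between successes the output is frozen and reveals nothing new to the adversary, as in the sketch switching of [BJWY20].

### 2.2 Distances from a Locally Optimal Flow

To monitor a set, we contract it to a sink and route flow to it from every vertex. We minimize a smoothed transportation cost by pushing flow around cycles. Cycle updates of this kind appear in [KOSZ13] and, for incremental graphs, in [CKL+24]. Turning a crude approximation into an accurate one through transshipment goes back to Sherman [She17]. Like Liu [Liu25], we read information about distances from auxiliary edges at the source.

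Two facts keep the overhead polylogarithmic. First, an explicit family of cycles of total size $\tilde O(m+n)$ controls all cycles, and this family only grows. We build it on the vertex sparsifier hierarchy of Andoni, Stein, and Zhong [ASZ20], in the incremental form of Forster, Nazari, and Probst Gutenberg [FNP23].

Second, we let every vertex supply flow in proportion to its weighted degree. A region-growing argument then bounds the smoothing error at *every* vertex, so no recursion on badly approximated vertices is needed.

## 3 Preliminaries

The vertex set $V$, with $n\ge2$, and the bound $W$ are known in advance. We ignore loops and repeated edges of equal weight in the input, so we may assume $m\le n^2W$. Logarithms are binary. Arithmetic on $O(\log(nW/\epsilon))$-bit numbers and on their $z$-th powers takes unit time. An event holds *with high probability* if it fails with probability at most $n^{-c}$, for a constant $c$ of our choice.

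**Definition 3.1.** Let $d$ be a metric on $V$, possibly with infinite distances. Put $d(v,S)=\min_{c\in S}d(v,c)$, with $d(v,\emptyset)=\infty$. The cost of $S$ is $\operatorname{cost}(S)=\sum_v d(v,S)^z$, and $\mathrm{OPT}$ is the least cost of a set $S\subseteq V$ with $|S|\le k$.

We assume $k<n$, since otherwise $S=V$ is optimal. We write $x_+=\max(x,0)$. The following consequences of convexity are used without comment:
$$(a+b)^z\le2^{z-1}(a^z+b^z),\qquad (a-b)^z\le a^z-b^z,\qquad (1+x)^z\le1+2^zx.$$
They hold for $a\ge b\ge0$ and $0\le x\le1$.

**Walks.** Every edge $e$ has a length $\ell_e$, equal to its weight for input edges, and an arbitrary fixed orientation. A walk $P$ may traverse edges in either direction. It has length $\ell(P)$, it has $|P|$ hops, and its reverse is $\overline P$. Concatenation is written $PQ$. For a vector $g$ indexed by edges, $g(P)$ adds $g_e$ for each forward traversal and $-g_e$ for each backward traversal.

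## 4 Batch Local Search

**State of the search.** A *state* $(S,\sigma,D)$ consists of a set $S$ of exactly $k$ centers, a map $\sigma:V\to S$, and finite labels $D_v\ge0$. We require $\sigma(c)=c$ and $D_c=0$ for $c\in S$, and
$$\Lambda:=\sum_vD_v^z>0.$$
The cluster of $c$ is $Y_c=\sigma^{-1}(c)$. The state is *valid* for $d$ if $d(v,\sigma(v))\le D_v$ for all $v$. A valid state stays valid when distances decrease.

**Parameters.** We fix the following constants, listed in decreasing order:
$$\delta_1=2^{-z-6},\quad \epsilon_1=\frac{\delta_1^2}{2^9\,30^z},\quad \delta_2=\delta_1\Big(\frac{\epsilon_1}{10}\Big)^z,\quad \epsilon_2=\frac{\delta_2^2}{2^9\,30^z},$$
$$\xi=\frac{\epsilon_2}4,\qquad \theta=\epsilon_2\Big(\frac\xi4\Big)^z,\qquad \kappa=\frac{\theta}{2^{z+2}}.$$
Note that $(1+\kappa)^z\le1+\theta/4$. The approximation ratio will be $C_z=1/\theta=2^{O(z^3)}$.

**Trials.** A *trial* draws a set $T$, using the state alone. Given estimates $y_v\ge d(v,T)$, it has a *value* and a *proposal*. There are three kinds.

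1. **Keep.** Take $T=S$. The value is $\sum_vy_v^z$ and the proposal is $T$.
2. **Recenter.** Let $T$ contain one uniformly random vertex of each cluster. The value is $\sum_vy_v^z$ and the proposal is $T$.
3. **Exchange$(p,s)$.** Put each center into a set $P$ independently with probability $p$. Independently, form $R$ from $s$ independent draws, each returning $v$ with probability $D_v^z/\Lambda$. Take $T=(S\setminus P)\cup R$.

   The *penalty* of $c\in P$ is $\operatorname{pen}(c)=\sum_{v\in Y_c}(y_v^z-D_v^z)_+$. If $|P|<s$, the value is $\infty$. Otherwise let $Z$ consist of $s$ centers of $P$ with the smallest penalties. The proposal is $(S\setminus Z)\cup R$ and the value is
$$\sum_v\min(y_v,D_v)^z+\sum_{c\in Z}\operatorname{pen}(c).$$

A *batch* consists of Keep, Recenter, and Exchange$(p,s)$ for all $p\in\{\epsilon_1,\epsilon_2\}$ and all powers of two $1\le s\le k$. It has $O(\log n)$ trials, each with $|T|\le2k$.

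**Observation 4.1.** *For a valid state, a trial of finite value proposes at most $k$ centers, and their cost is at most the value.*

*Proof.* Only Exchange needs an argument. It closes $s$ centers and opens at most $s$. Its proposal contains $T$. If $\sigma(v)\notin Z$, then $v$ pays at most $\min(y_v,D_v)^z$. Otherwise $v$ pays at most $y_v^z=\min(y_v,D_v)^z+(y_v^z-D_v^z)_+$. ∎

A trial *succeeds* if its value is at most $(1-\theta/2)\Lambda$. It is *winning for $d$* if it succeeds for every choice of estimates with $d(v,T)\le y_v\le(1+\kappa)d(v,T)$.

**Lemma 4.2 (improvement lemma).** *Fix a state that is valid for a metric $d$ with $\mathrm{OPT}\le\theta\Lambda$. With probability at least $\epsilon_2^3/4$, a batch contains a trial that is winning for $d$.*

### 4.1 Analysis of a Batch

If $\operatorname{cost}(S)\le(1-\theta)\Lambda$, then Keep has value at most $(1+\theta/4)(1-\theta)\Lambda$ and is winning. For the rest of Section 4.1, assume $\operatorname{cost}(S)>(1-\theta)\Lambda$.

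#### 4.1.1 Core Vertices and Private Centers

Let $O$ be an optimal solution, and let $o(v)\in O$ be a center nearest to $v$. Define
$$e_v=d(v,o(v))+\big(D_v-d(v,S)\big),\qquad \hat D_v=D_v+e_v.$$
Both summands of $e_v$ are nonnegative. For each of them, the sum of the $z$-th powers over all $v$ is at most $\theta\Lambda$. Together with the triangle inequality, this gives
$$\sum_ve_v^z\le2^z\theta\Lambda,\qquad d(v,o(v))\le e_v,\qquad |D_v-d(o(v),S)|\le e_v.\tag{1}$$

Call $v$ a *core* vertex if $e_v\le\xi D_v$. Every other vertex has $\hat D_v\le2e_v/\xi$, so
$$\sum_{v\text{ not core}}\hat D_v^z\le(4/\xi)^z\theta\Lambda=\epsilon_2\Lambda.\tag{2}$$
The *share* $w_o$ of $o\in O$ is the sum of $D_v^z/\Lambda$ over the core vertices $v$ with $o(v)=o$.

**Definition 4.3.** Let $\epsilon\in\{\epsilon_1,\epsilon_2\}$. An optimal center $o$ *$\epsilon$-needs* $c\in S$ if
$$d(o,S\setminus\{c\})>(1+\epsilon)\,d(o,S).$$
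A center $c\in S$ is *$\epsilon$-free* if no $o\in O$ $\epsilon$-needs it. An optimal center is *$\epsilon$-private* if it $\epsilon$-needs a center that no other member of $O$ $\epsilon$-needs.

If $o$ needs $c$, then $c$ is the unique center of $S$ nearest to $o$. In particular, $o$ needs at most one center.

**Claim 4.4.** *Let $\epsilon\in\{\epsilon_1,\epsilon_2\}$.*

- *(a) If $o(v)$ does not $\epsilon$-need $\sigma(v)$, then $d(v,S\setminus\{\sigma(v)\})\le(1+\epsilon)D_v+3e_v\le3\hat D_v$.*
- *(b) If $v$ is a core vertex and $o(v)$ $\epsilon$-needs $c$, then $\sigma(v)=c$.*
- *(c) If exactly $b$ centers are $\epsilon$-free, then at most $2b$ optimal centers are not $\epsilon$-private.*

*Proof.* (a) By (1), the distance is at most $d(v,o(v))+(1+\epsilon)d(o(v),S)\le e_v+(1+\epsilon)(D_v+e_v)$.

(b) By (1) and $\xi\le\epsilon/4$,
$$d(o(v),\sigma(v))\le(1+\xi)D_v\le\frac{1+\xi}{1-\xi}\,d(o(v),S)\le(1+\epsilon)\,d(o(v),S).$$
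Hence $\sigma(v)\notin S\setminus\{c\}$.

(c) Let $a$ be the number of private optimal centers. Of the $k-b$ needed centers, $k-b-a$ are needed at least twice. Thus $k\ge a+2(k-b-a)$, which means $k-a\le2b$. ∎

#### 4.1.2 The Exchange Trial

**Lemma 4.5.** *Let $(\delta,\epsilon)$ be $(\delta_1,\epsilon_1)$ or $(\delta_2,\epsilon_2)$. Suppose the optimal centers that are not $\epsilon$-private have total share at least $\delta$. Then, for some power of two $s\le k$, Exchange$(\epsilon,s)$ is winning with probability at least $\epsilon^3/4$.*

*Proof.* Let $b$ be the number of $\epsilon$-free centers. By Claim 4.4(c), $b\ge1$. Let $s$ be the largest power of two that is at most $\lceil\epsilon b/16\rceil$. Then $\epsilon b/32\le s\le b$.

*Closing centers.* For $c\in S$, put
$$\pi_c=\sum_{v\in Y_c}\Big(\big((1+\xi)\,d(v,S\setminus P)\big)^z-D_v^z\Big)_+.$$
This depends only on $P$. For $c\in P$, it bounds $\operatorname{pen}(c)$ from above for all admissible estimates.

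Fix a free center $c$. By Claim 4.4(a), every $v\in Y_c$ has a center $c_v\ne c$ within distance $t_v:=(1+\epsilon)D_v+3e_v$. Let $c'$ be a center nearest to $c$ in $S\setminus\{c\}$. Then
$$d(v,c')\le d(v,c)+d(c,c_v)\le2D_v+t_v\le3t_v.$$
Let $\mathcal E_c$ be the event that $c\in P$ and $c'\notin P$. It has probability at least $\epsilon/2$. Given $\mathcal E_c$, the distance $d(v,S\setminus P)$ is always at most $3t_v$, and it exceeds $t_v$ with probability at most $\epsilon$.

For a core vertex, $(1+\xi)t_v\le(1+3\epsilon)D_v\le2D_v$. Its conditional expected contribution to $\pi_c$ is therefore at most
$$(3\cdot2^z+6^z)\,\epsilon D_v^z\le12^z\epsilon D_v^z.$$
Any other vertex contributes at most $(18\hat D_v)^z$. By (2),
$$\sum_{c\text{ free}}\mathbb E[\pi_c\mid\mathcal E_c]\le(12^z+18^z)\epsilon\Lambda\le30^z\epsilon\Lambda=\frac{\delta^2\Lambda}{512}.$$

Call a free center *cheap* if $c\in P$ and $\pi_c\le\delta^2\Lambda/(128b)$. At least $b/2$ free centers have conditional expectation at most $\delta^2\Lambda/(256b)$. By Markov's inequality, each of them is cheap with probability at least $\epsilon/4$.

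The number of cheap centers thus has expectation at least $\epsilon b/8$, and it is at most $b$. With probability at least $\epsilon/16$ it is at least $\epsilon b/16$, and hence, being an integer, at least $s$. In that case
$$\sum_{c\in Z}\operatorname{pen}(c)\le\frac{\delta^2s}{128b}\Lambda.\tag{3}$$

*Opening centers.* Call a non-private optimal center *heavy* if $w_o\ge\delta/(4b)$. By Claim 4.4(c), the heavy centers have total share at least $\delta/2$. Say that $o$ is *hit* if $R$ contains a core vertex $u$ with $o(u)=o$. A heavy center is hit with probability at least $1-\exp(-s\delta/(4b))\ge s\delta/(8b)$.

Suppose $u$ hits $o$, and let $v$ be a core vertex with $o(v)=o$. By (1), $D_u\le\frac{1+\xi}{1-\xi}D_v\le2D_v$. Hence $d(v,u)\le e_v+e_u\le3\xi D_v$, and so $y_v\le D_v/2$. Let $\Gamma$ be half the total share of the heavy centers that are hit. Then
$$\sum_v\min(y_v,D_v)^z\le(1-\Gamma)\Lambda.$$
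We have $\Gamma\le1$ and $\mathbb E[\Gamma]\ge\delta^2s/(32b)$. So $\Gamma\ge\delta^2s/(64b)$ with probability at least
$$\frac{\delta^2s}{64b}\ge\frac{\delta^2\epsilon}{2^{11}}\ge4\epsilon^2.$$

This event depends only on $R$, and the event giving (3) depends only on $P$. Both occur with probability at least $\epsilon^3/4$. The value is then at most $\big(1-\frac{\delta^2s}{128b}\big)\Lambda\le(1-2\epsilon^2)\Lambda$. Since $\theta\le\epsilon^2$, the trial is winning. ∎

#### 4.1.3 The Recenter Trial

**Lemma 4.6.** *Suppose that, for both $j=1$ and $j=2$, the optimal centers that are not $\epsilon_j$-private have total share less than $\delta_j$. Then Recenter is winning with probability at least $1/2$.*

*Proof.* Call $o\in O$ *settled* if it is both $\epsilon_1$-private and $\epsilon_2$-private. It needs the same center for both parameters, and distinct settled centers need distinct centers. For $c\in S$, put $q_c=o$ if a settled $o$ needs $c$, and put $q_c=c$ otherwise. We bound
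$$X=\sum_vd(v,q_{\sigma(v)})^z$$
by splitting the vertices $v$ into three groups. Write $c=\sigma(v)$.

- *No settled center needs $c$.* Then $d(v,q_c)\le D_v$. By Claim 4.4(b), either $v$ is not a core vertex or $o(v)$ is not settled. This group contributes at most $(\epsilon_2+\delta_1+\delta_2)\Lambda\le3\delta_1\Lambda$.

- *The center $o(v)$ is settled and needs $c$.* Then $d(v,q_c)\le e_v$. By (1), this group contributes at most $\delta_1\Lambda$.

- *A settled center $o\ne o(v)$ needs $c$.* Since $o$ is $\epsilon_1$-private, Claim 4.4(a) applies to $v$. Hence
$$(1+\epsilon_1)\,d(o,c)<d(o,S\setminus\{c\})\le d(o,c)+D_v+3\hat D_v.$$
It follows that $d(o,c)\le4\hat D_v/\epsilon_1$, and so $d(v,q_c)\le5\hat D_v/\epsilon_1$.

  If $v$ is a core vertex, then $o(v)$ is not $\epsilon_2$-private. Otherwise it would $\epsilon_2$-need $c$ by Claim 4.4(b), contradicting the $\epsilon_2$-privacy of $o$. Using $\hat D_v\le2D_v$ for core vertices and (2) for the others, this group contributes at most
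$$(5/\epsilon_1)^z(2^z\delta_2+\epsilon_2)\Lambda\le2\delta_1\Lambda.$$

Thus $X\le6\delta_1\Lambda$. By the triangle inequality through $q_c$,
$$\mathbb E[\operatorname{cost}(T)]\le\sum_{c\in S}\frac1{|Y_c|}\sum_{u,v\in Y_c}d(u,v)^z\le2^zX\le\frac\Lambda8.$$
With probability at least $1/2$ we have $\operatorname{cost}(T)\le\Lambda/4$, and then the value is at most $\Lambda/2$. ∎

*Proof of Lemma 4.2.* Either Keep is winning, or one of Lemmas 4.5 and 4.6 applies. ∎

### 4.2 Clustering from Distance Queries

A query does not identify the nearest center. We recover an approximately nearest one by the standard method of isolation through subsampling.

**Lemma 4.7.** *In the setting of Theorem 1.2, let $S$ be a set of $k$ points. One round of $\operatorname{polylog}(n\Delta)$ queries to subsets of $S$ yields a valid state with $D_v\le(1+\kappa)d(v,S)$ for all $v$. The failure probability is at most $(n\Delta)^{-c}$ for any chosen constant $c$.*

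*Proof.* Give the centers distinct strings of $\lceil\log k\rceil+1$ bits. For each rate $2^{-i}$ with $1\le i\le\lceil\log k\rceil+2$, draw $\Theta(\log(n\Delta))$ samples $S'\subseteq S$, including each center independently at that rate. Query each $S'$. For each bit position, also query the two parts into which that bit splits $S'$. The empty set has estimate $\infty$.

A sample *decodes* at $v$ if, at every position, one of the two estimates exceeds $1+\epsilon$ times the other. The part with the smaller estimate is then strictly closer to $v$. This determines all bits of the member of $S'$ nearest to $v$.

For $v\notin S$, choose the decoding sample with the least estimate of $d(v,S')$. Let $\sigma(v)$ be its decoded center, and let $D_v$ be that estimate. The resulting state is valid.

To bound $D_v$, let $N_j$ count the centers within distance $r_j=(1+\epsilon)^{2j}d(v,S)$ of $v$. Since $1\le N_j\le k$, some $j\le\lceil\log k\rceil$ has $N_{j+1}\le2N_j$. Take the rate $p$ with $1/4<pN_{j+1}\le1/2$. With probability at least
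$$N_j\,p\,(1-p)^{N_{j+1}}\ge1/16,$$
a sample at this rate has exactly one center within distance $r_{j+1}$, and that center is within distance $r_j$. Such a sample decodes. Its estimate is at most $(1+\epsilon)r_j\le(1+\kappa)d(v,S)$, if $c_z$ is small enough. A union bound over $v$ finishes the proof. ∎

*Proof of Theorem 1.2.* Start with any $k$ points and repeat the following iteration. Compute a state by Lemma 4.7, and evaluate $\Theta(\log(n\Delta))$ independent batches in one further round. If some trial succeeds, pad its proposal to $k$ points and continue with it. Otherwise output $S$.

By Observation 4.1, a success multiplies $\Lambda$ by at most $(1+\theta/4)(1-\theta/2)\le1-\theta/4$. Since $1\le\Lambda\le n(2\Delta)^z$, there are $O(\log(n\Delta))$ iterations.

By Lemma 4.2 and a union bound, with high probability no iteration with $\mathrm{OPT}\le\theta\Lambda$ is the last one. The output therefore has cost at most $\Lambda<\mathrm{OPT}/\theta$. Apart from the queries, an iteration uses only sampling, sorting, and prefix sums on arrays of size $n\operatorname{polylog}(n\Delta)$. ∎

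*Proof of Corollary 1.3.* On a graph, a query is one approximate single-source computation with $T$ treated as a single vertex. For undirected graphs with polynomially bounded weights, $(1+\epsilon)$-approximate single-source distances can be computed in $m\operatorname{poly}(\log n,1/\epsilon)$ work and $\operatorname{poly}(\log n,1/\epsilon)$ depth [RGH+22]. They can also be computed in $\tilde O(n)$ space and $\operatorname{poly}(\log n,1/\epsilon)$ passes [BFKL21]. With direct access to a metric, a query to at most $2k$ points takes $O(nk)$ work and $O(\log n)$ depth. ∎

## 5 An Incremental Family of Cycles

We now turn to Theorem 1.4. This section extends the graph by auxiliary edges and lists a small family of closed walks, called *faces*, that controls all closed walks.

**Lemma 5.1.** *Let $G$ be an incremental undirected graph with integer lengths in $[1,W]$. A deterministic algorithm maintains a multigraph $G^+\supseteq G$ on $V$, possibly with loops, and a family $\mathcal F$ of closed walks in $G^+$. Edges and faces are only ever added, and all lengths are positive integers bounded by $(nW)^{O(1)}$. For a known $\alpha=\tilde O(1)$ with $\alpha\ge1$, the following hold after every insertion.*

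- *(a) Distances in $G^+$ equal distances in $G$.*
- *(b) For every edge vector $g$ and every $\eta>0$, if $|g(F)|\le\eta\,\ell(F)$ for all $F\in\mathcal F$, then $|g(C)|\le\alpha\eta\,\ell(C)$ for all closed walks $C$ in $G^+$.*

*The total time and the quantity $|E(G^+)|+\sum_{F\in\mathcal F}|F|^2$ are both $\tilde O(m+n)$.*

The balls and pivots below follow [ASZ20, FNP23]. Projecting a walk directly to all higher levels is the idea of [FNP23] that keeps the number of changes from multiplying across levels. We give a full construction because we need the faces and property (b).

### 5.1 The Construction

**State of the algorithm.** Let $L=\lceil c_0\log(nW)\rceil\ge8$ for a large constant $c_0$. Put $b_0=L^2$ and $b_{i+1}=\lfloor b_i^{15/14}\rfloor$, which is at least $b_i^{16/15}$. Let $K$ be the first index with $b_K>n$. Then $K=O(1+\log\log n)$ and $\prod_{i<K}b_i\le n^{16}$, regardless of $c_0$.

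We maintain growing sets $V=V_0\supseteq\dots\supseteq V_K$ and growing multigraphs $H_i$ on $V_i$. Initially $V_1,\dots,V_K$ are empty and no $H_i$ has edges. Each $v\in V_i$ has a *radius* $\rho_i(v)$, initially $\infty$, and a ball
$$B_i(v)=\{x\in V_i:\operatorname{dist}_{H_i}(v,x)<\rho_i(v)\}.$$
The edges of $G^+$ are the input edges, the edges of all $H_i$, and the *pivot edges* defined below. Certain walks with both ends in $V_j$ are declared *seeds of level $j$*. Every input edge is a seed of level $0$. Faces without edges are discarded.

**Links.** The *class* $\langle P\rangle$ of a nonempty walk $P$ is the least power of two that is at least $\ell(P)$. For a walk $P$ from $x\in V_i$ to $y\in V_i$, the operation $\operatorname{Link}(i,P)$ works as follows. It creates an edge of length $\langle P\rangle$ between $x$ and $y$ in $H_i$, unless one exists. Let $e$ be that edge, traversed from $x$ to $y$. The operation adds the face $P\overline e$, and we say that $e$ *represents* $P$.

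**Rule 1 (balls).** A vertex $v\in V_i$ is *rebuilt* when it joins $V_i$. It is also rebuilt whenever an edge $e$ with an endpoint $x$ is created in $H_i$ such that, just before the creation, $\operatorname{dist}_{H_i}(v,x)+\ell_e<\rho_i(v)$. A rebuild has two steps.

1. This step runs only if $|B_i(v)|\ge b_i$. Let $N$ be a set of $b_i$ vertices nearest to $v$ in $H_i$. Set $\rho_i(v)$ to the largest power of two $\rho$ with $\rho\le\max_{x\in N}\operatorname{dist}_{H_i}(v,x)$.

   If $N$ meets a set registered earlier at level $i$ with radius $\rho$, let $p$ be the owner of that set. Otherwise register $N$ with radius $\rho$ and owner $v$, store its shortest paths from $v$, add $v$ to $V_{i+1}$, and let $p=v$.

   In both cases we know a walk $Q$ in $H_i$ from $v$ to $p$ with fewer than $2b_i$ hops and length at most $4\rho$. Create a *level-$i$ pivot edge of $v$*: an edge $\pi$ from $v$ to $p$ of length $4\rho$. Add the face $Q\overline\pi$.

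2. Now $X=B_i(v)$ has fewer than $b_i$ vertices, and $H_i[X]$ is connected. Compute a shortest path $P_{xy}$ in $H_i[X]$ for every ordered pair $x,y\in X$. Add the face $e\overline{P_{xy}}$ for every traversal $e$ of an edge of $H_i[X]$ from $x$ to $y$. Add the face $P_{xy}P_{yu}\overline{P_{xu}}$ for all $x,y,u\in X$. If $i<K$, declare each $P_{vx}$ a *ball seed* of level $i$.

**Rule 2 (anchors).** For $u\in V_j$ and $j\le i\le K$, we keep a set $A_{j,i}(u)$ of walks from $u$ to $V_i$, called *anchors*. The set $A_{j,j}(u)$ contains only the empty walk at $u$.

The following is done once for every $P\in A_{j,i}(u)$ and every level-$i$ pivot edge $\pi$ of the last vertex of $P$. If $A_{j,i+1}(u)$ has no walk of class $\langle P\pi\rangle$, add $P\pi$ to it. Let $R$ be its member of that class, and declare $\overline{P\pi}\,R$ a *connector seed* of level $i+1$.

**Rule 3 (projections).** Let $Q$ be a seed of level $j$ from $u$ to $u'$. Let $j\le i\le K$, with $i>j$ if $Q$ is a ball seed. For all $P\in A_{j,i}(u)$ and $P'\in A_{j,i}(u')$, call $\operatorname{Link}(i,\overline PQP')$ once.

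The vertices and edges of $H_i$ depend only on the input and on the rebuilds at levels below $i$. After an insertion, we apply the rules exhaustively, level by level from the bottom.

### 5.2 Analysis of the Construction

#### 5.2.1 Size and Update Time

**Observation 5.2.** *Once the rebuilds caused by an edge creation are complete, the following hold for every $v\in V_i$.*

- *(a) The walks in $H_i$ from $v$ of length less than $\rho_i(v)$ are the same as at the end of the last rebuild of $v$. In particular, $|B_i(v)|<b_i$.*
- *(b) If $x\in B_i(v)$, then $\rho_i(x)\le3\rho_i(v)$.*

*Proof.* (a) If a new edge lies on such a walk, then the prefix before its first traversal shows that the edge triggers a rebuild.

(b) We may assume that $\rho_i(v)$ is finite. Then $b_i$ vertices are at distance less than $2\rho_i(v)$ from $v$, and hence less than $3\rho_i(v)$ from $x$. By (a), they do not all lie in $B_i(x)$. ∎

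**Lemma 5.3.** *The bounds on lengths, size, and time in Lemma 5.1 hold.*

*Proof.* *Lengths.* Put $M_0=2W$ and $M_{i+1}=64b_iM_i$. We show by induction that edges of $H_i$ have length at most $M_i$.

Finite radii and ball seeds of level $i$ are at most $b_iM_i$. A walk $P\pi$ of Rule 2 that reaches level $i+1$ has length at most $\sum_{j\le i}4b_jM_j\le8b_iM_i$. So every seed linked at level $i+1$ has length at most $16b_iM_i$. The linked walk has length at most $32b_iM_i$, and its class is at most $M_{i+1}$.

Thus $M_K\le2W\cdot64^Kn^{16}$, which is below $2^{L-1}$ for large $c_0$. There are at most $L$ classes and at most $L$ values of a finite radius.

*Levels.* Let $n_i$ be the final size of $V_i$. Sets registered at one level with one radius are disjoint, so $n_{i+1}\le Ln_i/b_i$. Since $b_i\ge L^2$,
$$n_{i+1}b_{i+1}^7\le n_i\,L\,b_i^{6.5}\le n_ib_i^7.$$
Hence $n_ib_i^7\le nL^{14}$ for all $i$.

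*Rule 1.* Step 1 strictly lowers the radius, so $v$ has at most $L$ pivot edges per level. While the radius is fixed, the ball only grows and has fewer than $b_i$ vertices. An edge that triggers a rebuild without lowering the radius has both ends in the resulting ball. There are at most $b_i^2L$ such edges for one radius. So $v$ is rebuilt $O(b_i^2L^2)$ times.

To find the vertices to rebuild, each $x$ keeps the vertices $v$ with $x\in B_i(v)$ in a search tree keyed by $\rho_i(v)-\operatorname{dist}_{H_i}(v,x)$. Each vertex also keeps its distinct neighbors sorted by their shortest connecting edge. Dijkstra's algorithm then finds $b_i$ nearest vertices in $\tilde O(b_i^2)$ time, by scanning at most $b_i$ neighbors of each. The edges of $H_i[X]$ are found by dictionary lookups.

A rebuild adds $O(b_i^3)$ faces of $O(b_i)$ hops. Its time and its contribution to $\sum|F|^2$ are $\tilde O(b_i^5)$. The total for level $i$ is $\tilde O(n_ib_i^7)=\tilde O(n)$.

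*Rules 2 and 3.* Every set $A_{j,i}(u)$ has at most $L$ walks, each of at most $K$ hops. It creates at most $L^2$ connector seeds, each of at most $2K$ hops. Hence there are $\tilde O(m+n)$ input and connector seeds.

Level $i$ has $\tilde O(n_ib_i^3)$ ball seeds, each of fewer than $b_i$ hops. Every seed is linked at most $(K+1)L^2$ times. The resulting faces therefore contribute $\tilde O(m+n+\sum_in_ib_i^5)=\tilde O(m+n)$ to $\sum|F|^2$.

Each vertex lists, per level, its pivot edges and the anchors and seeds that end at it. From these lists, new applications of the two rules are enumerated within the same time bound. Finally, every auxiliary edge is created together with a face, which bounds the number of edges. ∎

#### 5.2.2 From Faces to All Closed Walks

Fix $g$ with $|g(F)|\le\eta\,\ell(F)$ for all faces. If $e$ represents $P$, then
$$\ell(P)\le\ell_e\le2\ell(P)\qquad\text{and}\qquad|g(e)-g(P)|\le2\eta\,\ell_e.\tag{4}$$
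Put $\lambda=2(1+\lceil\log n\rceil)$.

**Claim 5.4.** *Let $Q$ be a walk in $H_i$ from $v$ to $x$ with $\ell(Q)<\rho_i(v)$ and $|Q|\le n$. The path $P_{vx}$ from the last rebuild of $v$ satisfies $\ell(P_{vx})\le\ell(Q)$ and $|g(Q)-g(P_{vx})|\le\lambda\eta\,\ell(Q)$.*

*Proof.* By Observation 5.2(a), $Q$ was a walk in $H_i[X]$ at that rebuild. This gives the first inequality.

For the second, we show by induction on $h$ that every subwalk $Q'$ from $a$ to $a'$ with at most $2^h$ hops satisfies
$$|g(Q')-g(P_{aa'})|\le2(h+1)\eta\,\ell(Q').$$
For a single edge, use the face $Q'\overline{P_{aa'}}$, whose length is at most $2\ell(Q')$. Otherwise split $Q'$ at a middle vertex $u$ and apply the hypothesis to both halves. Then use the face $P_{au}P_{ua'}\overline{P_{aa'}}$, whose length is again at most $2\ell(Q')$. ∎

**Claim 5.5.** *Let $j\le i<K$, let $Q$ be a seed of level $j$ from $u$ to $u'$, and let $P\in A_{j,i}(u)$ and $P'\in A_{j,i}(u')$. Let $\pi$ and $\pi'$ be level-$i$ pivot edges of the last vertices of $P$ and $P'$. Put $U=\overline{P\pi}\,Q\,P'\pi'$. Then $H_{i+1}$ contains a walk $U'$ with the same ends as $U$ such that*
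$$\ell(U')\le10\,\ell(U)\qquad\text{and}\qquad|g(U')-g(U)|\le20\eta\,\ell(U).$$

*Proof.* Let $R\in A_{j,i+1}(u)$ and $R'\in A_{j,i+1}(u')$ have the classes of $P\pi$ and $P'\pi'$. By Rules 2 and 3, the walks
$$U_1=\overline{P\pi}\,R,\qquad U_2=\overline R\,Q\,R',\qquad U_3=\overline{P'\pi'}\,R'$$
are represented by edges $e_1,e_2,e_3$ of $H_{i+1}$. We have $g(U_1)+g(U_2)-g(U_3)=g(U)$. Since $\ell(R)\le2\ell(P\pi)$ and $\ell(R')\le2\ell(P'\pi')$, the three walks have total length at most $5\ell(U)$. Take $U'=e_1e_2\overline{e_3}$ and apply (4). ∎

**Lemma 5.6.** *Put $\alpha_K=\lambda$ and $\alpha_i=650\alpha_{i+1}+\lambda+1300$. Every closed walk $C$ in $H_i$ satisfies $|g(C)|\le\alpha_i\eta\,\ell(C)$.*

*Proof.* We use downward induction on $i$. Both $g$ and $\ell$ are additive when a closed walk is split at a repeated vertex, so we may assume $|C|\le n$.

If some vertex $v$ of $C$ has $\rho_i(v)>\ell(C)$, apply Claim 5.4 with $x=v$. This covers $i=K$, where all radii are infinite.

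Otherwise all radii on $C$ are at most $\ell(C)$. Cut $C$ greedily as
$$C=Q_1e_1Q_2e_2\cdots e_{t-1}Q_t.$$
Here $Q_j$ runs from $v_j$ to $x_j$ and is the longest prefix of the remaining walk with length less than $\rho_i(v_j)$. It may be empty. The edge $e_j$ is the next edge of $C$.

For $j<t$ we have $\rho_i(v_j)\le\ell(Q_je_j)$. Together with Observation 5.2(b), this gives
$$\sum_j\rho_i(v_j)\le2\ell(C),\qquad\sum_j\rho_i(x_j)\le6\ell(C).$$

Replace each $Q_j$ by the ball seed $P_{v_jx_j}$. Replace each $e_j$ by a walk it represents, reversed if necessary. By Claim 5.4 and (4), the length does not grow, and $g$ changes by at most $\lambda\eta\,\ell(C)$.

At every junction between two pieces, including $x_t=v_1$, insert $\pi\overline\pi$, where $\pi$ is the latest level-$i$ pivot edge of that vertex. This leaves $g$ unchanged. Each insertion adds eight times the radius of the vertex, so the length is now at most $65\ell(C)$.

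The result is a cyclic concatenation of walks as in Claim 5.5 and reverses of such walks. Applying that claim to each gives a closed walk $C'$ in $H_{i+1}$ with
$$\ell(C')\le650\,\ell(C),\qquad|g(C')-g(C)|\le(\lambda+1300)\eta\,\ell(C).$$
The induction hypothesis for $C'$ completes the proof. ∎

*Proof of Lemma 5.1.* Give input edges rank $0$, edges of $H_i$ rank $2i+1$, and level-$i$ pivot edges rank $2i+2$. Every auxiliary edge $e$ has a face $P\overline e$ in which $\ell(P)\le\ell_e$ and $P$ uses only edges of smaller rank. This proves (a).

For (b), take a closed walk $C$ in $G^+$ and replace all its auxiliary edges by these walks. Such a sweep does not increase the length and changes $g$ by at most $2\eta\,\ell(C)$. After at most $2K+1$ sweeps, we have a closed walk in $G$.

Now replace each input edge by the edge of $H_0$ that represents it. By (4), the length is at most $2\ell(C)$, and $g$ changes by at most $4\eta\,\ell(C)$. Lemma 5.6 gives (b) with
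$$\alpha=2\alpha_0+4K+6=2^{O(K+1)}\log n=\tilde O(1).$$
The remaining assertions are Lemma 5.3. ∎

## 6 Incremental Distances to a Fixed Set

Contract $T$ to a single vertex $s$. We first obtain an additive approximation at one distance scale.

**Lemma 6.1.** *Let $D$ be a power of two with $1\le D\le8nW$, and let $\zeta\in(0,1/2]$. A deterministic algorithm explicitly maintains numbers $\phi(v)$, for $v\ne s$, such that*
$$\big|\phi(v)-\min(\operatorname{dist}(v,s),D)\big|\le4\zeta D$$
*after every insertion. Its total time is $\tilde O((m+n)/\zeta^3)$.*

### 6.1 The Flow Algorithm

For each $v\ne s$, add a *star edge* $a_v$ of length $D$, oriented from $v$ to $s$. The distance from $v$ to $s$ becomes $d_D(v)=\min(\operatorname{dist}(v,s),D)$. Run Lemma 5.1 on this graph, and let $M=\tilde O(m+n)$ be the final value of $|E(G^+)|+\sum_F|F|^2$.

Since $M\le(nW)^{O(1)}$, we can fix in advance an integer $h=O(\log(nW))$ with $2^h>4M$. Let $\eta$ and $\mu$ be the largest powers of two, possibly fractional, with
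$$\eta\le\zeta/\alpha,\qquad\mu\le\zeta D/(4h).$$

**State of the algorithm.** The *weight* $c_e$ of an edge of $G^+$ is the least power of two that is at least $1+\sum_{F\ni e}|F|$. The *supply* of $v\ne s$ is $\beta(v)=\sum_{e\ni v}c_e$. Weights and supplies only grow, and
$$\sum_ec_e\le2M,\qquad\sum_{v\ne s}\beta(v)\le4M.$$

We maintain a flow $f\in\mathbb R^{E(G^+)}$ with net outflow $\beta(v)$ at every $v\ne s$. Write $\operatorname{clip}(x)=\max(-1,\min(1,x))$. The smoothed cost of $f$ and its gradient are
$$\Psi=\sum_e\int_0^{f_e}\ell_e\operatorname{clip}\Big(\frac{\ell_ex}{\mu c_e}\Big)\,dx\ \ge0,\qquad g_e=\ell_e\operatorname{clip}\Big(\frac{\ell_ef_e}{\mu c_e}\Big).$$

Each edge stores a copy $\tilde g_e$ of its gradient. Whenever $|\tilde g_e-g_e|>\eta\ell_e/4$, we *refresh* the edge by setting $\tilde g_e=g_e$.

Each face stores $\tilde g(F)$, and we list the *violated* faces, those with $|\tilde g(F)|>\eta\,\ell(F)$. An edge lies on at most $c_e$ faces, so a refresh takes $O(c_e)$ time.

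**Edge insertions.** At initialization, and after each insertion, we do the following.

1. Update $G^+$ and $\mathcal F$. New edges start with $f_e=\tilde g_e=0$.
2. Update the weights. Send every increase of a supply $\beta(v)$ along $a_v$.
3. While some face $F$ is violated, orient it so that $\tilde g(F)<0$, and *push* $\delta$ units of flow along it. Here $\delta$ is the largest power of two with
$$\delta\le\frac{\eta\mu|F|}{2\ell(F)}.$$

The output is $\phi(v)=\tilde g_{a_v}$.

### 6.2 Analysis of the Flow Algorithm

#### 6.2.1 Total Update Time

**Lemma 6.2.** *Apart from the time for Lemma 5.1, the algorithm takes total time $O(MD/(\eta^2\mu))=\tilde O((m+n)/\zeta^3)$.*

*Proof.* Consider a push along $F$. Before it, $g(F)\le-\frac34\eta\,\ell(F)$. Let $\chi_e$ be the signed number of traversals of $e$ by $F$, so that $\sum_e|\chi_e|\ell_e\le\ell(F)$.

As a function of $f_e$, the gradient $g_e$ is Lipschitz with constant $\ell_e^2/(\mu c_e)$. Moreover, $c_e\ge|F|$ for every edge of $F$. The push therefore changes $\Psi$ by at most
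$$\delta g(F)+\frac{\delta^2}2\sum_e\frac{\chi_e^2\ell_e^2}{\mu c_e}\ \le\ -\frac34\eta\delta\,\ell(F)+\frac{\delta^2\ell(F)^2}{2\mu|F|}\ \le\ -\frac12\eta\delta\,\ell(F)\ \le\ -\frac{\eta^2\mu|F|}8.$$

Adding an edge or raising a weight does not increase $\Psi$. Each unit of new supply increases it by at most $D$. Consequently,
$$\sum_{\text{pushes}}|F|\le\frac{32MD}{\eta^2\mu}.$$
This bounds the time spent on changing flow values.

It remains to pay for refreshes. A weight at least doubles when it changes. So the refreshes that are the first ones after the creation of an edge or a change of its weight cost $O(M)$ in total.

For the other refreshes, define the *motion* of a flow change on $e$ as $c_e/\ell_e$ times the absolute change of $g_e$. Each such refresh is preceded by motion more than $\eta c_e/4$ on $e$ since the previous refresh. A push causes total motion at most $\delta\ell(F)/\mu\le\eta|F|/2$. A unit of supply causes motion at most $D/\mu$. These refreshes therefore cost
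$$O\Big(\sum_{\text{pushes}}|F|+\frac{MD}{\eta\mu}\Big).$$

Finally, the pushed amounts, $\mu$, and the weights are powers of two, and $\Psi\le4MD$ bounds the flow values. So all stored numbers are dyadic rationals of $O(\log(nW/\zeta))$ bits. ∎

#### 6.2.2 Accuracy at Every Vertex

Call a traversal of an edge $e$ *tight* if the flow in its direction is at least $\mu c_e/\ell_e$. The gradient along a tight traversal is exactly $\ell_e$. The *slack* of a walk is the total length of its traversals that are not tight.

**Lemma 6.3.** *Every vertex $v\ne s$ has a walk to $s$ in $G^+$ with slack at most $2\mu h\le\zeta D/2$.*

*Proof.* Let $r(x)$ be the least slack of a walk from $v$ to $x$, and put $X_t=\{x:r(x)\le t\}$. Suppose $r(s)>2\mu h$. For $0\le t\le2\mu h$, the net flow out of $X_t$ is then $\beta(X_t)=\sum_{x\in X_t}\beta(x)$.

Consider an edge $e$ with ends $x,y$ such that $r(x)<r(y)$. It leaves $X_t$ exactly when $t\in[r(x),r(y))$, an interval of length at most $\ell_e$. Its traversal from $x$ to $y$ is not tight, so the flow in that direction is less than $\mu c_e/\ell_e$. Hence $e$ contributes at most $\mu c_e$ to any integral of the outflow over $t$.

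For $0\le t\le2\mu(h-1)$, it follows that
$$2\mu\,\beta(X_t)\le\int_t^{t+2\mu}\beta(X_\tau)\,d\tau\le\sum_{e\text{ incident to }X_{t+2\mu}}\mu c_e\le\mu\,\beta(X_{t+2\mu}).$$
So the supply of $X_t$ at least doubles whenever $t$ grows by $2\mu$. Since $\beta(X_0)\ge1$, we get $\beta(X_{2\mu h})\ge2^h>4M$, a contradiction. ∎

*Proof of Lemma 6.1.* The time bound follows from Lemmas 5.1 and 6.2. After an update, no face is violated. By Lemma 5.1(b), every walk $P$ from $v$ to $s$ therefore satisfies
$$|\phi(v)-\tilde g(P)|=|\tilde g(a_v\overline P)|\le\zeta\,(D+\ell(P)).\tag{5}$$

First let $P$ be a shortest path. Since $|\tilde g_e|\le\ell_e$ and $\ell(P)=d_D(v)\le D$, inequality (5) gives $\phi(v)\le d_D(v)+2\zeta D$.

Now let $P$ be the walk of Lemma 6.3. A tight traversal contributes at least $(1-\zeta)\ell_e$ to $\tilde g(P)$, and any other traversal contributes at least $-\ell_e$. Thus $\tilde g(P)\ge(1-\zeta)\ell(P)-\zeta D$. By Lemma 5.1(a), $\ell(P)\ge d_D(v)$. So (5) gives
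$$\phi(v)\ge(1-2\zeta)\ell(P)-2\zeta D\ge d_D(v)-4\zeta D.\qquad∎$$

#### 6.2.3 Finishing the Proof of Theorem 1.4

Run Lemma 6.1 with $\zeta=\epsilon/64$ for every power of two $1\le D\le8nW$, and call the outputs $\phi_D$. Put $y_v=0$ for $v\in T$. For every other vertex, put
$$y_v=\min\{\phi_D(v)+4\zeta D\ :\ \phi_D(v)\le D/2\},$$
where the minimum of the empty set is $\infty$.

If $\phi_D(v)\le D/2$, then $d_D(v)<D$, so $d_D(v)=\operatorname{dist}(v,T)$. Hence $y_v\ge\operatorname{dist}(v,T)$.

If $x=\operatorname{dist}(v,T)$ is finite, take the scale with $4x\le D<8x$. Then $\phi_D(v)\le D/4+D/16\le D/2$, and so $y_v\le x+8\zeta D\le(1+\epsilon)x$.

We recompute $y_v$ only when one of the star edges of $v$ is refreshed. This costs a further logarithmic factor. ∎

## 7 Putting Everything Together

**Disconnected graphs.** While $G$ has more than $k$ components, $\mathrm{OPT}=\infty$ and we output a fixed arbitrary solution. A union–find structure detects the first moment with at most $k$ components. We then choose one vertex from each component and start the first phase with this set.

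**Phases.** A phase starts from a set of at most $k$ vertices with finite cost, and proceeds as follows.

1. Pad the set to exactly $k$ centers $S$. Use Dijkstra's algorithm to compute a nearest center $\sigma(v)$ and the label $D_v=\operatorname{dist}(v,S)$ for every $v$. This state is fixed for the whole phase.
2. Draw $N=\Theta(\log(nW))$ independent batches with fresh randomness.
3. For the set $T$ of each trial, start the algorithm of Theorem 1.4 on the current graph with $\epsilon=\kappa$. Pass every later insertion of the phase to all these instances, and maintain the values of the trials.
4. Check the values at the start of the phase and after each insertion. If some trial succeeds, discard all instances and start a new phase from its proposal. Otherwise the output for the current graph is $(S,\sigma)$.

*Proof of Theorem 1.1.* *Number of phases.* At the start of a phase, $\Lambda=\operatorname{cost}(S)$ lies in $[1,n(nW)^z]$. The state stays valid under insertions. By Observation 4.1, the next phase starts with cost at most $(1-\theta/2)\Lambda$. So there are $O(\log(nW))$ phases, whatever the random choices, and the output changes only between phases.

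*Running time.* A phase runs $O(\log n\log(nW))$ instances of Theorem 1.4, each in total time $\tilde O(m+n)$. A change of an estimate $y_v$ affects one term of the main sum of its trial and at most one penalty.

We store the penalties of each trial in a balanced search tree with subtree sizes and sums, counting infinite terms separately. The value of the trial is then updated in $O(\log n)$ time. The total over all phases is $\tilde O(m+n)$.

*Approximation ratio.* Fix the random bits of the adversary. Consider one phase, and condition on everything that happened before its batches are drawn.

Let $G^{(0)}$ be the current graph. Let $G^{(1)},G^{(2)},\dots$ be the graphs the adversary would produce if every output from now on were $(S,\sigma)$. This sequence is determined by the conditioning, so it is independent of the batches. The actual graphs follow it for as long as the phase lasts.

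Let $\tau$ be the first index with $\mathrm{OPT}(G^{(\tau)})\le\theta\Lambda$, if there is one. By Lemma 4.2, some trial is winning for the metric of $G^{(\tau)}$, except with probability at most $(1-\epsilon_2^3/4)^N$. A winning trial succeeds for all admissible estimates. The phase therefore ends before it produces an output for $G^{(\tau)}$.

Outside this failure event, every output of the phase satisfies
$$\sum_v\operatorname{dist}(v,\sigma(v))^z\le\Lambda<\mathrm{OPT}/\theta=C_z\cdot\mathrm{OPT}.$$
For a large enough constant in $N$, a union bound over the $O(\log(nW))$ phases completes the proof. ∎
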